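# Angular Watermarking: The Exact Security Exponent of a Decoding Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** A watermark keyed by a secret frame pays for its decoding margin with leakage. We determine the least possible price over all encoders. For the angle-sign decoder with uniform margin $\gamma$ in latent dimension $p$, one key-blind test detects every encoder from $O(p^{2\lfloor\pi/2\gamma\rfloor})$ observations. An explicit norm-preserving encoder defeats all bounded-degree polynomial tests below that count, at fixed payload length. More generally, the exponent of any centrally symmetric decoding cone is determined by the strongest spherical design inside it. Over all scale-invariant decoders that read $m$ secret coordinates, the best exponent has order $m/\gamma$. If the angle-sign margin may fail with probability $\varepsilon\ll\gamma$, its exponent has order $1/\gamma+1/(\gamma^2\log(\gamma/\varepsilon))$. The attacks are unconditional and assume only iid observations. The matching lower bounds concern polynomial tests. For small margins, a reduction from continuous learning with errors extends them to all algorithms, up to a logarithmic factor in the exponent.

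**Keywords:** Latent watermarking · Decoding margin · Spherical designs · Low-degree tests · Non-Gaussian component analysis

## 1 Introduction

Can a geometric latent watermark keep its outputs away from the decision boundary and still be hidden? He [1] studies this question for bits carried by relative angles in a secret orthogonal frame. He shows that a positive margin forces a total-variation gap for any encoder, but the event witnessing that gap depends on the key. His key-blind attack treats one family of encoders, which leaks at fourth order.

This leaves open whether efficient leakage belongs to that family or to the margin. We show that it belongs to the margin and compute its exact order. No encoder escapes a polynomial-time attack, but the fourth-order leak is avoidable once the margin is at most $45^\circ$. At the two positive margins in the dimension panel of [1], $45^\circ$ and $18^\circ$, the optimal encoder raises the detection threshold from $p^2$ observations to $p^4$ and $p^{10}$.

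**Threat and observation model.** In secret coordinates, a latent $Z\in\mathbb R^p\setminus\{0\}$ contains $b$ disjoint blocks $x_1,\dots,x_b\in\mathbb R^m$. The other coordinates form the bulk. An *encoder* is any law of $Z$. It may couple the blocks, alter the bulk and use further secrets that are fixed across outputs. Let $P$ be the law of $q=Z/\|Z\|$. The observer sees $n$ iid copies of $Oq$, where the orthogonal matrix $O$ is the key. Clean directions have the uniform law $Q_0$.

A test *detects* a class of encoders if both of its error probabilities are at most a fixed $\delta$, for every key and every encoder in the class. For lower bounds the key is Haar distributed, and we use the low-degree advantage [2]

$$\mathrm{Adv}_D=\sup_{\deg f\le D}\frac{|\mathbb E_{\rm marked}f-\mathbb E_{\rm clean}f|}{\sqrt{\operatorname{Var}_{\rm clean}f}},$$

where $f$ is a polynomial in all $n$ observations. The *security exponent* of a class is the supremum of those $e$ for which it contains encoders with $\mathrm{Adv}_D\to0$ for every fixed $D$ whenever $n=o(p^e)$. Each upper bound below comes with a test that detects the class in $O(n^2p)$ operations.

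**Contributions.** First, the angle-sign decoder with margin $\gamma$ has security exponent exactly

$$2\left\lfloor\frac{\pi}{2\gamma}\right\rfloor$$

(Theorem 4). This follows from a duality between blind attacks and spherical designs that holds for every centrally symmetric cone (Theorem 3).

Second, changing the decoder helps by a factor proportional to the number of coordinates it reads. Every nonconstant scale-invariant decoder on $\mathbb R^m$ with margin $\gamma$ has exponent below $2m\cot\gamma+3$. A code of positive rate attains the order $m/\gamma$ (Theorem 6). Superpolynomial security in this model is therefore possible exactly when $m/\gamma\to\infty$.

Third, we find the order of the angle-sign exponent when the margin may fail with small probability (Theorem 5), and give a cryptographic lower bound for small margins (Proposition 2). Along the way, the carrier-recovery count of [1] drops from $p^3\log p$ to $p^2\log p$ (Proposition 1).

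**Scope and reading guide.** Section 2 proves the general attack, the lower bound and the duality. Section 3 treats the angle-sign decoder and Section 4 treats arbitrary decoders. Two longer calculations are in the appendices. The letters $c,C$ denote positive absolute constants. Constants in $O(\cdot)$ may depend on the margin, the block dimension and the error levels, but not on $p$ or $b$.

**Relation to earlier work.** Natural and circular watermarking [3] exchange robustness for security within particular constructions. Recent schemes use angular encoding [4], match low-order moments [5], or are tuned against covariance attacks [6]. We optimize over all encoders. Pseudorandom codes [7,8] and CLUE-Mark [9] obtain hiding from cryptographic assumptions. They do not provide a constant uniform margin on boundedly many coordinates, so our attacks do not conflict with them.

Moment matching is the standard source of lower bounds for non-Gaussian component analysis [10,11]. It was combined with margins in [12] and with linear-programming duality in [13]. Harmonic decompositions give related thresholds for single-index models [14]. Our lower bound allows the carrier to fill the whole space. Its proof adapts a coupling of Haar and Gaussian matrices used in [15].

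The closest attacks are kernel U-statistics. De, Li, Nadimpalli and Servedio [16] detect the truncation of a product law by a degree-$k$ polynomial inequality from $O(p^{k/2})$ samples. There the alternative is the clean law conditioned on a set. O'Donnell and Zhao [17] allow arbitrary alternatives on the cube by first screening pairs of samples, and lose a logarithmic factor. Theorem 1 uses a different screen and removes that loss.

Our witnesses follow the classical use of orthogonal polynomials to bound holes in designs [18]. Well-separated designs are known with dimension-dependent constants [19]. Theorem 6 needs constants uniform in dimension and obtains them from lattice rules [20].

## 2 Harmonic leakage under a secret frame

Let $\Phi_j(q)$ list an orthonormal basis of the degree-$j$ spherical harmonics on $S^{p-1}$. Its length is $N_j\asymp p^j$, and $\|\Phi_j(q)\|^2=N_j$. The kernel $G_j(q,q')=\langle\Phi_j(q),\Phi_j(q')\rangle$ is a Gegenbauer polynomial in $q^Tq'$. Put

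$$w_j=\|\mathbb E_P\Phi_j\|^2,\qquad W_k=w_1+\dots+w_k .$$

These weights do not depend on the key. By Cauchy–Schwarz, every polynomial $F$ of degree at most $k$ satisfies

$$(\mathbb E_PF-\mathbb E_{Q_0}F)^2\le W_k\operatorname{Var}_{Q_0}F.\tag{1}$$

We write $g$ for a standard Gaussian vector, and $H_j$, $H_\alpha$ for the orthonormal Hermite polynomials.

### 2.1 A blind test for an arbitrary marked law

Put $G=G_1+\dots+G_k$ and $N=N_1+\dots+N_k$. For a kernel $\mathcal K$, let $U(\mathcal K)$ be its average over pairs of distinct observations.

**Theorem 1.** *Fix $w>0$ and $0<\delta<1$. Declare the data marked if*

$$U(G)>w/2\quad\text{or}\quad U(G^2)>2N/\delta .$$

*If $n\ge2$ and $n\ge64\,\delta^{-3/2}\sqrt N/\min(w,\sqrt w)$, this test detects all laws with $W_k\ge w$.*

*Proof.* Consider a kernel $\mathcal K=\langle\Psi(q),\Psi(q')\rangle$. Write $\mu=\mathbb E\Psi$, $\theta=\mathbb E\mathcal K=\|\mu\|^2$ and $s^2=\mathbb E\mathcal K^2=\|\mathbb E\Psi\Psi^T\|_F^2$. Then $\mathbb E(\mu^T\Psi)^2\le\theta s$, so Hoeffding's variance formula gives

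$$\operatorname{Var}U(\mathcal K)\le4\theta s/n+4s^2/n^2 .$$

Put $\eta=\delta/32$. For $\theta>0$, Chebyshev's inequality yields

$$s\le\eta n\theta\quad\Longrightarrow\quad\Pr\{U(\mathcal K)\le\theta/2\}\le16(\eta+\eta^2)\le\delta.\tag{2}$$

Under $Q_0$ we have $\mathbb EG=0$ and $\mathbb EG^2=N$. The first rule fires with probability at most $16N/(nw)^2\le\delta/2$. Markov's inequality bounds the second by $\delta/2$.

Now let $W_k\ge w$ and $s^2=\mathbb E_{P\otimes P}G^2$. If $s\le\eta nW_k$, apply (2) to $G$. Otherwise $s>\eta nw\ge2\sqrt{N/\delta}$. The kernel $G^2$ is also an inner product of features, and its mean is $s^2$. Since $|G|\le N$,

$$\frac{\sqrt{\mathbb EG^4}}{ns^2}\le\frac N{ns}\le\frac N{\eta n^2w}\le\eta .$$

By (2), $U(G^2)>s^2/2\ge2N/\delta$ with probability at least $1-\delta$. ∎

An encoder may try to defeat the first statistic by inflating its variance. The second statistic then detects the inflation. The null variance above also gives $\mathrm{Adv}_{2k}\ge nW_k/(2\sqrt N)$. Hence a positive uniform lower bound on $W_k$ limits the security exponent to $k/2$.

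### 2.2 A matching bound for polynomial tests

**Theorem 2.** *For $p\ge3$ and every law $P$ on $S^{p-1}$,*

$$\mathrm{Adv}_D^2\le\Big(\sum_{j=0}^Dw_j\,(3D/p)^{j/2}\Big)^n-1 .$$

*Proof.* Identify degree-$j$ harmonics isometrically and equivariantly with trace-free symmetric $j$-tensors. Let $T_j$ represent $\mathbb E_P\Phi_j$, so that $\|T_j\|_F^2=w_j$. Put $X_j=\langle T_j,O^{\otimes j}T_j\rangle$ for Haar $O$. Parseval's identity, with two independent keys, gives

$$\mathrm{Adv}_D^2=\sum_{1\le j_1+\dots+j_n\le D}\mathbb E\prod_{i=1}^nX_{j_i}.$$

By Hölder's inequality it suffices to prove $\|X_j\|_{D/j}\le w_j(3D/p)^{j/2}$ for $1\le j\le D$.

Write a standard Gaussian $p\times p$ matrix in polar form $A=OS$. Then $O$ is Haar and independent of $S\succeq0$. The symmetric operator $\mathbb ES^{\otimes j}$ commutes with the orthogonal group. The trace-free tensors are an irreducible component of multiplicity one in the symmetric tensors, so this operator acts on them as a scalar $\lambda_j$.

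Test it on the trace-free tensor $v^{\otimes j}$ with $v=(e_1+ie_2)/\sqrt2$. Jensen's inequality gives

$$\lambda_j=\mathbb E(v^*Sv)^j\ge(\mathbb E\operatorname{tr}S/p)^j .$$

A uniformly chosen singular value of $A$ has second moment $p$ and fourth moment $p(2p+1)$. By Hölder's inequality its mean is at least $\sqrt{p/3}$. Thus $\lambda_j\ge(p/3)^{j/2}$.

Let $\Xi=\langle T_j,A^{\otimes j}T_j\rangle$, so that $\mathbb E[\Xi\mid O]=\lambda_jX_j$. In the Wick expansion of $\mathbb E\Xi^2$, any pairing inside one factor takes a trace of $T_j$ and vanishes. The remaining pairings give $\mathbb E\Xi^2=j!\,w_j^2$. Gaussian hypercontractivity gives $\|\Xi\|_r\le r^{j/2}\|\Xi\|_2\le(rj)^{j/2}w_j$ for $r\ge1$. Take $r=D/j$ and apply conditional Jensen. ∎

A probability measure $\nu$ on $S^{m-1}$ is a *design of strength $t$* if it agrees with the uniform measure on polynomials of degree at most $t$. Its *design encoder* has blocks $x_i=\rho_iu_i$ with $\rho_i\sim\chi_m$ and $u_i\sim\nu$, and a standard Gaussian bulk. All these variables are independent.

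**Corollary 1.** *If $\nu$ has strength $k-1$ and $48m^2D\le p$, its design encoder satisfies*

$$\mathrm{Adv}_D^2\le\exp\{2nb\,(12m^2D/p)^{k/2}\}-1.\tag{3}$$

*Proof.* Put $a_j=\sum_{|\alpha|=j}(\mathbb EH_\alpha(x_1))^2$. Then $a_j=0$ for $0<j<k$. The function $\sum_{|\alpha|=j}H_\alpha^2$ is radial and $\|x_1\|\sim\chi_m$, so Jensen's inequality gives $a_j\le\binom{m+j-1}{j}\le m^j$. By independence, the corresponding weights $A_j$ of $Z$ have generating function $(\sum_ja_js^j)^b$.

The length $R=\|Z\|$ has law $\chi_p$ and is independent of $q$. A harmonic form $Y$ of degree $j$ lies in the span of the $H_\alpha$ with $|\alpha|=j$. If $\mathbb E_{Q_0}Y^2=1$, it follows that

$$|\mathbb E_PY|\;\mathbb ER^j=|\mathbb EY(Z)|\le\sqrt{A_j\,\mathbb ER^{2j}} .$$

The ratio $\mathbb ER^{2j}/(\mathbb ER^j)^2$ decreases in $p$, by concavity of the digamma function. At $p=2$ it equals $j!/\Gamma(1+j/2)^2\le2^j$. Therefore $w_j\le2^jA_j$, and

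$$\sum_{j\ge0}w_js^j\le\exp\{2b(2ms)^k\}\qquad(0\le s\le1/(4m)).\tag{4}$$

Insert $s=\sqrt{3D/p}$ into Theorem 2. ∎

### 2.3 Designs determine the exponent

**Theorem 3 (Duality).** *Let $K=-K$ be a closed cone in $\mathbb R^m$, other than $\{0\}$ and $\mathbb R^m$. Let $k=k(K)$ be the least even integer such that $K\cap S^{m-1}$ supports no design of strength $k$. Consider all encoders whose $b$ blocks lie in $K$ almost surely.*

1. *One test detects all of them from $O(p^{k/2}/\sqrt b)$ observations.*
2. *One of them is a design encoder satisfying (3).*
3. *That encoder is detected from $O(p^{k/2}/b)$ observations.*

*In particular, at fixed $b$ the security exponent is $k/2$.*

*Proof.* By Stone–Weierstrass, some polynomial is nonpositive on $K\cap S^{m-1}$ and has positive uniform mean. Hence $k$ is finite. Symmetrizing a design of strength $k-2$ under $u\mapsto-u$ gives strength $k-1$. This proves part 2.

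The uniform mean of $u^{\otimes k}$ lies outside the compact convex hull of $\{u^{\otimes k}:u\in K\cap S^{m-1}\}$. Otherwise a representing measure, once symmetrized, would have strength $k$. Separate the two and subtract a multiple of $\|x\|^k$. We obtain a form $f$ of degree $k$ with

$$f\le0\text{ on }K,\qquad\mu=\mathbb Ef(g)>0 .$$

Put $v=\operatorname{Var}f(g)$ and $F=\sum_if(x_i)$. Then $\mathbb E_PF\le0<\mathbb E_{Q_0}F$. With $R\sim\chi_p$, homogeneity gives

$$\frac{\mathbb E_{Q_0}F^2}{(\mathbb E_{Q_0}F)^2}=\frac{(\mathbb ER^k)^2}{\mathbb ER^{2k}}\Big(1+\frac v{b\mu^2}\Big)\le1+\frac v{b\mu^2}.$$

By (1),

$$W_k\ge w:=b\mu^2/v.\tag{5}$$

Theorem 1 now proves part 1.

For part 3, take $s=b^{-1/k}/(4m)$ in (4). This gives $w_j=O(b^{j/k})=O(\sqrt{N_j})$ for $j\le2k$. Expand $G^2=\sum_{j=0}^{2k}\beta_jG_j$. Under $Q_0$, the kernel $G_j/\sqrt{N_j}$ is the $j$th orthonormal polynomial of $\sqrt p\,q^Tq'$, whose moments converge to Gaussian moments. Hence $\sum_j\beta_j^2N_j=\mathbb E_{Q_0\otimes Q_0}G^4=O(N^2)$, and

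$$\mathbb E_{P\otimes P}G^2=\sum_j\beta_jw_j=O(N).$$

By (2) and the null bound $16N/(nw)^2$, the single rule $U(G)>w/2$ succeeds with $n=O(\sqrt N/b)$. ∎

## 3 The angle-sign decoder

Take $m=4$ and write a block as $(z_1,z_2)\in\mathbb C^2$. Put $\zeta=z_2\bar z_1=|\zeta|e^{i\phi}$. The decoder of [1] returns the sign of $\sin\phi$. An encoder has *margin $\gamma$* if each relative angle $\phi$ is at least $\gamma$ from $\{0,\pi\}$. Its blocks then lie in

$$K_\gamma=\{|\operatorname{Im}\zeta|\ge|\zeta|\sin\gamma\}.$$

### 3.1 The exact price of a margin

Put $d=\lfloor\pi/(2\gamma)\rfloor$. The *polygon encoder* starts from a Gaussian latent and keeps both pair radii, the phase of $z_1$ and the bulk. To embed a fresh fair sign $S$ it sets

$$\phi=S\,\frac{(2l+1)\pi}{2d},\qquad l\text{ uniform on }\{0,\dots,d-1\},$$

independently in each block. Its margin is $\pi/(2d)\ge\gamma$.

**Theorem 4 (Exact exponent).** *For $0<\gamma\le\pi/2$ we have $k(K_\gamma)=4d$. One test detects every encoder with margin $\gamma$ from $O(p^{2d}/\sqrt b)$ observations. For $768D\le p$, the polygon encoder satisfies*

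$$\mathrm{Adv}_D^2\le\exp\{2nb\,(192D/p)^{2d}\}-1,$$

*and it is detected from $O(p^{2d}/b)$ observations. At fixed $b$, the security exponent is $2d$.*

*Proof.* Under the polygon encoder, $\phi$ is uniform on $2d$ equally spaced angles. Thus $\mathbb Ee^{ih\phi}=0$ for $0<|h|<2d$. Consider a monomial $z_1^{r}\bar z_1^{r'}z_2^{s}\bar z_2^{s'}$. Averaging the common phase removes it unless $r'-r=s-s'=:h$. In that case it is a function of the radii times $e^{ih\phi}$, and its degree is at least $2|h|$. All moments of degree below $4d$ are therefore Gaussian. The block norm is independent of the block direction, so this is a design encoder of strength $4d-1$.

For the converse we use the Fejér–Korovkin weights $s_l=\sin(\pi l/(d+1))$. Put

$$T(\psi)=(\cos\psi-\cos2\gamma)\Big|\sum_{l=1}^ds_le^{il\psi}\Big|^2 .$$

This trigonometric polynomial has degree $d$. Since $s_{l-1}+s_{l+1}=2s_l\cos(\pi/(d+1))$, its mean is

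$$\Big(\cos\frac\pi{d+1}-\cos2\gamma\Big)\sum_ls_l^2 ,\tag{6}$$

which is positive because $\pi/(d+1)<2\gamma\le\pi$.

Let $f=|\zeta|^{2d}T(2\phi)$. The identity $|\zeta|^{2d}e^{2il\phi}=\zeta^{d+l}\bar\zeta^{d-l}$ shows that $f$ is a form of degree $4d$. On $K_\gamma$ we have $\cos2\phi\le\cos2\gamma$ or $\zeta=0$, so $f\le0$. Under the Gaussian law, $\phi$ is uniform and independent of $|\zeta|$, so $\mathbb Ef(g)>0$. Hence $K_\gamma$ supports no design of strength $4d$. Apply Theorem 3. ∎

Table 1. Security exponents at fixed payload length.

| Margin | $(45^\circ,90^\circ]$ | $(30^\circ,45^\circ]$ | $(22.5^\circ,30^\circ]$ | $(18^\circ,22.5^\circ]$ | $(15^\circ,18^\circ]$ |
|---|---|---|---|---|---|
| Uniform-arc encoder of [1] | 2 | 2 | 2 | 2 | 2 |
| Best of all encoders | 2 | 4 | 6 | 8 | 10 |

The uniform-arc encoder minimizes total variation at a given margin [1], whereas the polygon law is singular. Statistical distance and resistance to blind tests thus rank these two encoders in opposite orders for $\gamma\le\pi/4$.

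### 3.2 Recovering the carrier

Detection cannot be upgraded to key recovery for every encoder. Take $z_1$ real and $z_2$ imaginary, with standard Gaussian values and a Gaussian bulk. The margin is $\pi/2$, yet the two directions that carry the bit are distributed exactly like the bulk. For encoders that only redraw relative angles, recovery costs the same power of $p$ as detection at fixed $b$.

**Proposition 1.** *Suppose the encoder redraws the relative angles iid, independently of everything else. Let $a\ge1$ be least such that $\kappa=\mathbb Ee^{ia\phi}\ne0$, and let $P_U$ be the carrier projector. Fix $a,\eta,\delta$. For every $b\le p/4$, a polynomial-time algorithm uses $O(p^a\log p/|\kappa|^2)$ observations and returns a rank-$4b$ projector $\hat P$ with $\operatorname{tr}(\hat PP_U)\ge4b(1-\eta)$, with probability at least $1-\delta$.*

The proof, in Appendix A, is a spectral unfolding argument in the spirit of [11]. The family of [1] has $a=2$ and the polygon encoder has $a=2d$.

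### 3.3 Margins that may fail

Take $b=1$ and allow the block to leave $K_\gamma$ with probability $\varepsilon$. If $\varepsilon\ge2\gamma/\pi$, the clean law qualifies and hiding is perfect. The next result describes the passage from Theorem 4 toward that boundary.

**Theorem 5.** *For $0<\gamma\le c$ and $0<\varepsilon\le c\gamma$, the security exponent of this class lies between $c\Lambda$ and $C\Lambda$, where*

$$\Lambda=\frac1\gamma+\frac1{\gamma^2\log(\gamma/\varepsilon)} .$$

Appendix B gives the proof. A failure probability below $e^{-1/\gamma}$ does not change the order of the exponent. A small constant fraction of the clean failure rate already raises it from $1/\gamma$ to $1/\gamma^2$.

### 3.4 Hardness beyond polynomial tests

The continuous learning with errors problem (CLWE) in dimension $\ell$ provides samples $(y,\ \sqrt\ell\,v^Ty+\xi\bmod1)$. Here $v$ is a secret uniform unit vector, $y\sim N(0,I_\ell)$ and $\xi\sim N(0,1/(256\ell))$. The task is to distinguish these from samples with independent uniform labels. For these parameters, Bruna, Regev, Song and Tang [21] give a polynomial-time quantum reduction to CLWE from worst-case lattice problems with polynomial approximation factors.

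**Proposition 2.** *Let $\ell=\lfloor(\cot\gamma)/16\rfloor\ge1$ and $p\ge2\ell+2$. There is an efficiently sampled encoder of one fair bit, with margin $\gamma$ almost surely, with the following property. Any algorithm that distinguishes $n$ of its latents from Gaussian latents with advantage $\alpha$, under a Haar key, solves CLWE with advantage at least $\alpha-8ne^{-2\ell}$. The expected additional time is $n\cdot\mathrm{poly}(p)$.*

*Proof.* Keep the CLWE samples with label in $[1/4,3/4]$. The label density is within $0.01$ of one, so each sample is kept with probability at least $1/3$. For a kept $y$, draw independent Gaussians $y'\in\mathbb R^\ell$ and $z_1\in\mathbb C$, and form

$$\big(z_1,\ (z_1/|z_1|)(y'+iy)\big).$$

Pad with Gaussian coordinates and apply one Haar rotation, common to all samples. Uniform labels give exactly Gaussian latents.

CLWE labels give a Gaussian bulk and one block with $\zeta=|z_1|(v^Ty'+i\,v^Ty)$. Its bit is fair by symmetry. If $|\xi|\le1/8$, acceptance forces $|v^Ty|\ge1/(8\sqrt\ell)$. The block can then miss $K_\gamma$ only if $|v^Ty'|>\cot\gamma/(8\sqrt\ell)\ge2\sqrt\ell$. Gaussian tails bound the total miss probability by $6e^{-2\ell}+2e^{-2\ell}$. Define the encoder by conditioning this block law on $K_\gamma$. Conditioning changes the law of $n$ latents by at most $8ne^{-2\ell}$ in total variation. ∎

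The attack also has a form uniform in $\gamma$. Use $d+1$ in place of $d$ in the witness of Theorem 4. The bracket in (6) is then at least $cd^{-3}$. Since $(\mathbb E|\zeta|^{2j})^2/\mathbb E|\zeta|^{4j}=\binom{2j}j^{-2}$, inequality (5) gives $w\ge e^{-Cd}$. Also $N\le(p+1)^k$, so the attack takes time $p^{C/\gamma}$.

Assume that CLWE requires time $2^{c\ell}$. For $1/p\le\gamma\le1/\log^2p$, the best attainable security against all algorithms then lies between $e^{c/\gamma}$ and $e^{C(\log p)/\gamma}$.

## 4 Arbitrary scale-invariant decoders

Now let the decoder be any nonconstant function of the direction of a block in $\mathbb R^m$. An encoder has *spherical margin $\gamma$* if, almost surely, turning a block through any angle below $\gamma$ leaves its decoded value unchanged. Equivalently, decoding survives every additive error of norm below $\|x\|\sin\gamma$.

**Theorem 6 (Optimal order over all decoders).** *Let $m\ge2$.*

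1. *Let $0<\gamma<\pi/2$ and $J=\lceil(m/2)\cot\gamma\rceil$. One test detects every encoder with spherical margin $\gamma$, for every decoder, from $O(p^{4J-1})$ observations once $p$ is large.*
2. *Let $0<\gamma\le\pi/16$. There are a decoder and a design encoder with spherical margin $\gamma$ that carry at least $cm$ fair bits per block and satisfy (3) with $k\ge cm/\gamma$.*

*Thus, for $\gamma\le\pi/16$, the best security exponent has order $m/\gamma$, with absolute constants.*

*Proof of part 1.* The sphere is connected, so the decoder fails to be locally constant at some direction $u_*$. No output lies within angle less than $\gamma$ of $u_*$. Write a block as $su_*+y$ with $y\perp u_*$.

Put $S_1=(H_{2J-1}+H_{2J})/\sqrt2$. For Gaussian $s$ we have $\mathbb ES_1(s)^2=1$ and $\mathbb E\,sS_1(s)^2=\sqrt{2J}$.

For Gaussian $y$, the variable $u=\|y\|^2/2$ is gamma distributed with shape $\beta=(m-1)/2$. Its $J$th orthogonal polynomial is the Laguerre polynomial

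$$L(u)=1-\frac J\beta u+\frac{J(J-1)}{2\beta(\beta+1)}u^2-\cdots.$$

The reciprocals of its zeros are positive, with sum $J/\beta$ and sum of squares $J(J+\beta)/(\beta^2(\beta+1))$. The least zero $u_0$ is at most the ratio of these two sums. Hence

$$2u_0\le\frac{2\beta(\beta+1)}{J+\beta}<\frac{m^2}{2J}\le2J\tan^2\gamma .$$

Let $S_2$ be $L(u)/(u-u_0)$, scaled so that $\mathbb ES_2^2=1$. Orthogonality gives $\mathbb E\,uS_2^2=u_0$. Define

$$f=\Big[\tan^2\gamma\,\big(2\sqrt{2J}\,s-2J\big)-\|y\|^2\Big]S_1(s)^2S_2(u)^2 .$$

Its degree is $8J-2$, and $\mathbb Ef(g)=2J\tan^2\gamma-2u_0>0$. If $f>0$, then $s>0$ and $\|y\|^2<s^2\tan^2\gamma$. So $f\le0$ on every positive multiple of an output block.

Let $F(q)$ be $f$ evaluated at the first block of $\sqrt p\,q$. Then $\mathbb E_PF\le0$. Under $Q_0$, the mean and variance of $F$ converge to those of $f(g)$. By (1), for large $p$ the weight $W_{8J-2}$ exceeds a positive constant depending only on $m$ and $\gamma$. Apply Theorem 1.

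*Proof of part 2.* Put $r=\lfloor m/2\rfloor$ and identify $\mathbb R^m$ with $\mathbb C^r\times\mathbb R^{m-2r}$. The torus $\mathbb T^r$ acts by rotating the complex coordinates. Let $V$ be the subspace on which those coordinates are real. A uniform direction can be written as $\tau\rho$, where $\tau$ is uniform on the torus and $\rho\in V$ is independent of $\tau$. Set

$$t=\lfloor r/(8000\gamma)\rfloor,\qquad M=2^{\lceil r/50\rceil},\qquad B=\#\{h\in\mathbb Z^r:\|h\|_1\le t\}.$$

*A lattice rule.* Choose a prime $Q$ with $B\le Q\le2B$. Then $Q>t$. For uniform $a\in\mathbb Z_Q^r$, each nonzero $h$ counted by $B$ has $h\cdot a\equiv0$ with probability $1/Q$. Some $a$ therefore avoids all these congruences. The point $(e^{2\pi ia_j/Q})_j$ generates a subgroup $\Gamma\subset\mathbb T^r$ of size at most $2B$. Every nontrivial character with $\|h\|_1\le t$ has mean zero on every coset of $\Gamma$.

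*Separating the messages.* Let $X\sim\chi_r^2$ and $Y\sim\chi_{m-r}^2$ be independent, and put $\sigma=\sin2\gamma$. The fraction of the sphere within angle $2\gamma$ of $V$ is

$$\Pr\{(1-\sigma^2)X\le\sigma^2Y\}\le\mathbb E\exp\frac{\sigma^2Y-(1-\sigma^2)X}{4\sigma^2}\le2^{m/2}\sigma^r\le\sqrt2\,(4\gamma)^r .$$

Draw $\tau_1,\dots,\tau_M$ independently and uniformly from the torus, and put $K_i=\tau_i\Gamma V$. Call $\rho$ *bad* if some $\tau_i\rho$ is within angle less than $2\gamma$ of some $K_j$ with $j\ne i$. By a union bound and averaging, some choice of the $\tau_i$ has

$$\Pr\{\rho\text{ is bad}\}\le3M^2B(4\gamma)^r .$$

For any $\lambda>0$ we have $B\le e^{\lambda t}\sum_he^{-\lambda\|h\|_1}\le e^{\lambda t}(1+2/\lambda)^r$. Taking $\lambda=800\gamma$ gives

$$M\Pr\{\rho\text{ is bad}\}\le24\,\{1.16\,(4\gamma+0.01)\}^r .$$

The right side is at most one if $r\ge50$ or $\gamma\le1/200$. In all other cases $m/\gamma$ is bounded, and two antipodal points with a hyperplane decoder prove the claim after decreasing $c$.

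*The code.* Since bad vectors have probability at most $1/M$, we can couple $\rho$ with a uniform message $i\in\{1,\dots,M\}$ so that they occur only when $i=1$. Output $\tau_i\omega\rho$, with $\omega$ independent and uniform on $\Gamma$. Given $(\rho,i)$, each polynomial of degree at most $t$ has the same mean over this coset as over the whole torus. The output law is therefore a design of strength $t$, and Corollary 1 applies with $k=t+1\ge cm/\gamma$.

The decoder returns the least $j$ for which $K_j$ is within angle less than $\gamma$, and returns $1$ if there is none. A perturbed output of message $1$ is decoded as $1$. An output of message $i>1$ lies in $K_i$ and is at least $2\gamma$ from every other $K_j$, so it too is decoded correctly. ∎

For fixed $\gamma$, this decoder examines $e^{O(m)}$ subspaces. Take $m=\lceil\log p\rceil$ and $b=\lfloor p/m\rfloor$. The resulting watermark carries $\Omega(p)$ bits, has a constant margin in every block and is decoded in polynomial time. By (3), tests of degree at most $\sqrt p$ need $p^{\Omega(\log p)}$ observations against it. Its only secret is the frame.

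## 5 Limitations and conclusion

For a centrally symmetric decoding cone, the strongest design inside the cone gives the best encoder, and the polynomial that rules out a stronger design gives a universal attack. For the angle-sign decoder this yields the exponent $2\lfloor\pi/2\gamma\rfloor$. Over all scale-invariant decoders the order is $m/\gamma$.

Apart from Proposition 2, the lower bounds concern polynomial tests. Such bounds are evidence of hardness and can fail to predict other algorithms [22]. For a growing payload and arbitrary encoders, our detection bounds leave a factor $\sqrt b$ between $p^{k/2}/b$ and $p^{k/2}/\sqrt b$. The constants are not optimized and do not give security levels at a particular dimension. The optimal encoders need fresh uniform payloads. Stateful encoders, neural inversion and pixel-space perturbations are outside the model.

## A Carrier recovery

We prove Proposition 1. Put $T=\mathbb EZ^{\otimes2a}-\mathbb Eg^{\otimes2a}$. The monomial calculation of Theorem 4 shows that all lower moments agree. Hence $T$ is a sum of one tensor $T_i$ per block. The same calculation shows that, for $y$ in block $i$, the form $\langle T_i,y^{\otimes2a}\rangle$ is a fixed positive multiple of $\operatorname{Re}(\bar\kappa\,\zeta(y)^a)$.

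This form is harmonic. None of its directional derivatives vanishes identically. Indeed, $\zeta^a$ and $\bar\zeta^a$ involve the disjoint variable sets $(z_2,\bar z_1)$ and $(\bar z_2,z_1)$. A vanishing derivative along $v$ would therefore force $v_2\bar z_1+z_2\bar v_1\equiv0$, so $v=0$.

Let $\Sigma=\mathbb E_P\Phi_a\Phi_a^T-I$, acting on trace-free symmetric $a$-tensors. Such a tensor $B$ corresponds to the harmonic $\sqrt{\mathbb ER^{2a}/a!}\,\langle B,q^{\otimes a}\rangle$. Since $R=\|Z\|$ is independent of $q$,

$$\langle B,\Sigma B'\rangle=\langle T,B\otimes B'\rangle/a! .$$

Thus $\Sigma$ is an orthogonal sum of $b$ rotated copies of $|\kappa|\Sigma_0$, where $\Sigma_0$ depends only on $a$. Let $\Pi$ project onto the range of $\Sigma$, and let $E$ be the partial trace of $\Pi$ over its last $a-1$ indices. The matrix $E$ is supported on the carrier. Within a block, $v^TEv=0$ would make the derivative along $v$ vanish. So $E\succeq\lambda P_U$ for some $\lambda>0$ depending only on $a$.

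We have $\|\Phi_a\|^2\le p^a$ and $\|\Sigma\|_{\rm op}=O(1)$. Matrix Bernstein [23] shows that the sample version satisfies $\|\hat\Sigma-\Sigma\|_{\rm op}\le\eta'|\kappa|$ with probability at least $1-\delta$ at the stated count, for any fixed $\eta'>0$.

Let $\hat\Pi$ project onto the $\operatorname{rank}\Pi=O(b)$ eigenvectors of $\hat\Sigma$ with largest absolute eigenvalues, and let $\hat E$ be its partial trace. The Davis–Kahan theorem gives $\|\hat\Pi-\Pi\|_{\rm op}=O(\eta')$. Partial traces contract the trace norm, so $\|\hat E-E\|_1=O(b\eta')$. Return the top-$4b$ spectral projector $\hat P$ of $\hat E$. Since $\operatorname{tr}(\hat P\hat E)\ge\operatorname{tr}(P_U\hat E)$,

$$\lambda\operatorname{tr}((I-\hat P)P_U)\le\operatorname{tr}((P_U-\hat P)E)\le\operatorname{tr}((P_U-\hat P)(E-\hat E))=O(b\eta').$$

Choose $\eta'$ small in terms of $a$ and $\eta$. ∎

## B Margins with a failure probability

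We prove Theorem 5. Put $L=\log(\gamma/\varepsilon)$, which we may assume exceeds a large absolute constant.

### B.1 The attack

Let $J=\lceil A\Lambda\rceil$ for a large absolute constant $A$, and put $\eta=4/\sqrt J$. The function $H_J(x)e^{-x^2/4}$ solves $u''+(J+\tfrac12-x^2/4)u=0$. By Sturm comparison, every open interval of length $\eta$ in $[-\sqrt J,\sqrt J]$ contains a zero of $H_J$.

Fix $y\in\mathbb R^4$ with $\|y\|_\infty\le\sqrt J/2$. Choose zeros $\xi_i\in(y_i-\eta,y_i)$ and $\xi_i'\in(y_i,y_i+\eta)$. Let $S_i$ be $H_J(x)/((x-\xi_i)(x-\xi_i'))$, scaled to unit Gaussian norm. Put

$$f_y(x)=\Big[\eta^2-\sum_{i=1}^4(x_i-\xi_i)(x_i-\xi_i')\Big]\prod_{i=1}^4S_i(x_i)^2 .$$

Orthogonality gives $\mathbb Ef_y(g)=\eta^2$. The bracket is at most $5\eta^2$, and it is positive only if $\|x-y\|<4\eta$. Cauchy–Schwarz and Mehler's formula with parameter $1-1/J$ give

$$S_i(x)^2\le\sum_{j<J}H_j(x)^2\le4\sqrt J\,e^{x^2/2}.$$

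Set $R=1+20\eta/\gamma$. Since $J\ge A/\gamma$, we have $R+1\le\sqrt J/2$. The three-dimensional surface

$$\{(se^{i\theta},te^{i\theta}):s,t\in[R,R+1],\ \theta\in\mathbb R\}$$

contains at least $c\eta^{-3}$ points $y$ at mutual distances at least $8\eta$. The open balls of radius $4\eta$ about them are disjoint. On these balls $\|x\|\le4R$ and $|\phi|\le2\arcsin(4\eta/R)<\gamma$, so they avoid $K_\gamma$. Therefore

$$f=\frac{\sum_yf_y}{1280\,\eta^2J^2e^{8R^2}}\quad\text{satisfies}\quad f\le\mathbf 1_{K_\gamma^c},\qquad\mathbb Ef(g)\ge cJ^{-1/2}e^{-8R^2}.$$

For large $A$ we have $8R^2\le16+L/2$. Also $J\le3A/\gamma^2$. Thus $\mathbb Ef(g)\ge c\gamma e^{-L/2}\ge2\varepsilon$.

Evaluate $f$ at the block of $\sqrt p\,q$. Its marked mean is at most $\varepsilon$. Its clean mean and variance converge to those of $f(g)$. By (1) and Theorem 1, $O(p^{4J})$ observations suffice.

### B.2 The encoder

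The polygon encoder gives exponent at least $c/\gamma$. It remains to attain the second term of $\Lambda$. Let $J$ be the largest even integer at most $\cot^2\gamma/(2L)$. If $J=0$, that term is bounded and we are done.

Let $y$ have the $J$-point Gauss–Hermite law, as in the constructions of [10,12]. Take independent Gaussians $x\in\mathbb R$ and $z_1\in\mathbb C$, set $z_2=(z_1/|z_1|)(x+iy)$, and use a Gaussian bulk. The block matches all Gaussian moments of degree below $k=2J$. Its bit is the sign of $y$, which is fair. The margin fails exactly when $|y|<|x|\tan\gamma$.

The positive zeros of $H_J$ satisfy $\sum\xi^{-2}=J/2$, so $|y|\ge t_0:=\sqrt{2/J}$. Gaussian quadrature underestimates the moment of order $2J$. Taylor's theorem therefore gives

$$|\mathbb Ee^{isy}-e^{-s^2/2}|\le2(s^2/2)^J/J!\le2(e/4)^J\qquad(|s|\le1/t_0).$$

Esseen's inequality, $\Pr\{|y|\le t\}\le Ct\int_{|s|\le1/t}|\mathbb Ee^{isy}|\,ds$, now yields $\Pr\{|y|\le t\}\le Ct$ for $t\ge t_0$. The failure probability is at most

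$$C\gamma\,\mathbb E\big[|x|\,\mathbf 1\{|x|\ge t_0\cot\gamma\}\big]\le C\gamma e^{-\cot^2\gamma/J}\le C\gamma e^{-2L}\le\varepsilon .$$

Finally we bound the harmonic weights. Write $X$ for the block, $V\sim\chi_{p-4}^2$ for the squared bulk norm, and $\tilde X=\sqrt p\,X/\|Z\|$. The degree-$j$ harmonic component of $P$ is invariant under bulk rotations. After normalization it is thus a polynomial of degree at most $j$ in $\tilde X$. Its coefficients are bounded in $p$, because the clean Gram matrix of the monomials in $\tilde X$ converges to the positive definite Gaussian one.

For $|\alpha|<k$, expand

$$\tilde X^\alpha=X^\alpha(p/V)^{|\alpha|/2}(1+\|X\|^2/V)^{-|\alpha|/2}$$

in powers of $\|X\|^2/V$, keeping the first $i=\lceil(k-|\alpha|)/2\rceil$ terms. These have degree below $k$ in $X$, so their marked and clean means agree. The remainder has mean $O(p^{-i})$ under both laws. Every fixed moment of $\tilde X$ is $O(1)$.

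Hence $w_j=O(p^{-(k-j)})$ for $1\le j<k$, and $w_j=O(1)$ for each fixed $j\ge k$. For fixed $D$, Theorem 2 gives $\mathrm{Adv}_D^2\le(1+O(p^{-J}))^n-1$. The exponent is therefore at least $J\ge c/(\gamma^2L)$. ∎
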